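\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Weighted Average Smoothing of Noisy Signals: A Fourth-Root Law for the Optimal Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best tapered window for smoothing $N$ samples is a projection onto a polytope, and it can have $(N-1)/2$ distinct weights. We prove that noise forces this projection onto a face of very low dimension. For a stationary Gaussian input whose spectrum is bounded above and below, the exact optimum is a staircase with $O(N^{1/4})$ steps, in every moment. The same holds, up to a logarithmic factor, for an arbitrary signal of bounded power in white Gaussian noise. The exponent $1/4$ is sharp in both cases. We use this structure to compute the exact optimum in expected time $N^{1+o(1)}$. The time bound holds for all window lengths in the first case, and for lengths up to $N^{2/3}$ in the second.
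\end{abstract}

\section{Introduction}

A weighted moving average replaces each sample of a signal by a convex combination of its neighbors. The weights usually come from a short list of standard shapes, and only the width is fitted to the data \cite{wand}. Gokcesu and Gokcesu \cite{gokcesu} proposed to fit the whole shape, by minimizing the leave-one-out squared error over all windows that taper away from the center. They showed that this amounts to projecting the origin onto a polytope whose vertices correspond to rectangular windows. They gave closed forms for the case in which the inequality constraints can be ignored, and referred to general solvers otherwise. Two questions remain: on which face does the projection land, and how fast can it be found exactly?

The general theory of such projections gives little help. Wolfe's method \cite{wolfe} can take exponential time, and linear programming reduces to the minimum norm point problem \cite{deloera}. Convex quadratic programs can be solved in polynomial time \cite{kozlov}. Separable ones can be solved in strongly polynomial time over networks \cite{vegh} and, by a recent result, over constraint matrices with small integer entries \cite{cui}. These bounds are far above the $O(N\log N)$ cost of applying the filter, and they do not describe the solution. In the worst case there is nothing to describe, since every tapered window is optimal for some input (Proposition~\ref{thm:any}).

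However, a signal is smoothed because it is noisy. We therefore study an arbitrary signal in Gaussian noise, as in smoothed analysis \cite{spielman}. Let $\kappa$ be the number of distinct positive weights of the exact optimum, and let $\mathcal{E}$ be the signal energy in units of the noise. For white noise, Theorem~\ref{thm:upper} gives
\begin{align*}
(\E\kappa^q)^{1/q}\leq C_q\,(N+\mathcal{E}\log^3N)^{1/4}\qquad(q\geq1),
\end{align*}
with no regularity assumption on the signal. Colored noise costs only a logarithm of its dynamic range. Theorem~\ref{thm:lower} shows that the fourth root is sharp. In particular, the closed forms of \cite{gokcesu} are unlikely to apply unless the signal-to-noise ratio per sample is nearly $N^3$. Theorem~\ref{thm:time} turns this structure into an exact algorithm that runs in almost linear expected time.

The closest earlier results concern other shape constrained fits. Meyer and Woodroofe \cite{meyer} used Stein's identity to bound the expected number of steps of an isotonic regression by $O(N^{1/3})$. Polyanskiy and Wu \cite{polyanskiy} showed that maximum likelihood estimates of Gaussian mixtures have few atoms. In isotonic regression the noise moves the point being projected. Here the point and the polytope are fixed, and the noise changes the \emph{metric}.

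Our main tool is a change of variables suited to this situation, which identifies a weighted $\ell_2$ projection with a weighted $\ell_4$ projection. It is a multiplicative analogue of the maps behind Steiner formulas and the Wills functional \cite{vitale,mccoy}. The standard tools that we combine with it are credited where they are used.

\section{Preliminaries}
\subsection{Problem Definition}
Let $N=2K+1\geq5$ and $1\leq M\leq K$. Following \cite{gokcesu}, we consider the windows
\begin{align*}
\mathcal{W}=\Big\{\bs{w}\in\mathbb{R}^M: w_1\geq\dots\geq w_M\geq0,\ 2\sum_{k=1}^M w_k=1\Big\},
\end{align*}
extended by $w_0=0$, $w_k=0$ for $k>M$, and $w_{-k}=w_k$. The loss on a cyclic input $\bs{y}\in\mathbb{R}^N$ is
\begin{align*}
L(\bs{w})=\sum_{n=1}^N\Big(y_n-\sum_{k=-K}^Kw_ky_{n+k}\Big)^2=\|\bs{y}-\bs{w}*\bs{y}\|^2.
\end{align*}
Let $\bs{v}_i$ be the rectangle with weight $1/(2i)$ on $1\leq|k|\leq i$. Every window is a unique convex combination $\sum_{i=1}^M p_i\bs{v}_i$, with $p_i=2i(w_i-w_{i+1})$. Its \emph{steps} are the indices $i$ with $p_i>0$.

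Write $\ee(x)=e^{2\pi\sqrt{-1}x}$. For $1\leq l\leq K$, put $\theta_l=\pi l/N$ and
\begin{gather*}
Y_l=\frac{1}{\sqrt N}\sum_ny_n\ee(-ln/N),\qquad \mu_l=|Y_l|^2,\\
a_l(\bs{w})=1-2\sum_{k=1}^Mw_k\cos(2k\theta_l).
\end{gather*}
The residual filter vanishes at frequency zero and has center weight one. Hence Parseval's identity and Fourier inversion give
\begin{gather}
L(\bs{w})=2\sum_{l=1}^K\mu_la_l(\bs{w})^2,\qquad \sum_{l=1}^Ka_l(\bs{w})=\frac N2,\label{eq:loss}\\
\|\bs{a}(\bs{w})-\bs{a}(\bs{w}')\|^2=N\|\bs{w}-\bs{w}'\|^2,\label{eq:iso}
\end{gather}
where the norms are those of $\mathbb{R}^K$ and $\mathbb{R}^M$.

Thus $\mathcal{A}=\bs{a}(\mathcal{W})$ is a simplex with vertices $\bs{a}^i=\bs{a}(\bs{v}_i)$. When all $\mu_l>0$, the minimizer $\hat{\bs{w}}$ is unique, and $\hat{\bs{a}}=\bs{a}(\hat{\bs{w}})$ is characterized by
\begin{align}
\sum_l\mu_l\hat a_l(a_l-\hat a_l)\geq0\qquad\text{for all }\bs{a}\in\mathcal{A}.\label{eq:opt}
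\end{align}
We write $\hat{\bs{p}}$ for its coefficients and $\kappa$ for its number of steps. The smallest face of $\mathcal{A}$ containing $\hat{\bs{a}}$ has dimension $\kappa-1$.

\begin{proposition}\label{thm:any}
Every $\bs{w}\in\mathcal{W}$ is the unique optimum for the inputs with $\mu_l$ proportional to $1/a_l(\bs{w})$.
\begin{proof}
We have $a_l(\bs{w})>0$ because $w_1>0$. By the second identity in \eqref{eq:loss}, $\bs{a}(\bs{w})$ satisfies \eqref{eq:opt} with equality.
\end{proof}
\end{proposition}

\subsection{Noisy Inputs}
\begin{definition}
A noisy input is $\bs{y}=\bs{f}+\bs{\xi}$, where $\bs{f}$ is deterministic and $\bs{\xi}$ is centered Gaussian with a positive definite circulant covariance. Thus
\begin{align*}
Y_l=F_l+\sqrt{g_l}\,Z_l,\qquad 1\leq l\leq K,
\end{align*}
where $g_l>0$ and the $Z_l$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$. We put
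\begin{align*}
\mathcal{E}=\sum_l\frac{|F_l|^2}{g_l},\qquad\Lambda=1+\log_2\frac{\max_lg_l}{\min_lg_l}.
\end{align*}
\end{definition}
For white noise of variance $\sigma^2$, we have $\Lambda=1$ and $\mathcal{E}\leq\|\bs{f}\|^2/(2\sigma^2)$. We use the normalized variables
\begin{gather*}
U_l=Y_l/\sqrt{g_l},\qquad X_l=|U_l|^2,\\
s_l^2=\E X_l=1+|F_l|^2/g_l,\qquad \eta_l=\mathrm{Re}(\bar Z_lU_l)-1.
\end{gather*}
Both $\zeta_l=\eta_l$ and $\zeta_l=X_l-s_l^2$ are the sum of $|Z_l|^2-1$ and a centered Gaussian of variance at most $2s_l^2$. So they are centered, and
\begin{align}
\Pp(|\zeta_l|>ts_l)\leq Ce^{-ct}\qquad(t>0).\label{eq:tail}
\end{align}
Here and below, $c,C>0$ are constants that may change between lines. They are absolute unless a dependence is indicated.

\subsection{Frequency Bands}
A \emph{band} is a nonempty set $\{l\leq K:2^j\leq l<2^{j+1}\}$. For a given band, let $\Theta=\pi2^j/N$, and let $\bs{h}^i$ be the restriction of $\bs{a}^i/\min(1,i^2\Theta^2)$ to it.

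\begin{lemma}\label{thm:band}
Every $\bs{a}\in\mathcal{A}$ has entries in $[N^{-2},2]$. On a band, it equals $t\bs{h}$, where $t>0$ and $\bs{h}\in\mathrm{conv}\{\bs{h}^i\}$ has entries in $[1/4,8]$. For every probability measure $\nu$ on the band, $\mathrm{conv}\{\bs{0},\bs{h}^1,\dots,\bs{h}^M\}$ can be covered by $\exp(C\epsilon^{-2/3})$ balls of radius $\epsilon$ in $L^2(\nu)$.
\begin{proof}
For $\theta=\theta_l\in(0,\pi/2)$, we have
\begin{align}
a^i_l=\frac2i\sum_{k=1}^i\sin^2(k\theta)=1+\frac1{2i}-\frac{\sin((2i+1)\theta)}{2i\sin\theta}.\label{eq:vertex}
\end{align}
Recall that $\sin x\geq2x/\pi$ on $[0,\pi/2]$. If $i\theta\leq\pi/2$, the first form is at least $i^2\theta^2/4$. Otherwise the second form is at least $1/2$. Hence
\begin{align*}
\tfrac14\min(1,i^2\theta^2)\leq a_l^i\leq2\min(1,i^2\theta^2),
\end{align*}
which gives the first two claims.

For the last claim we use \cite[Theorem 2.6.9]{vaart}: if a uniformly bounded class has $L^2(\nu)$ covering numbers at most $C/\epsilon$ for $0<\epsilon<1$, then its closed convex hull has covering numbers at most $\exp(C'\epsilon^{-2/3})$, with $C'$ independent of $\nu$.

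Put $x=\theta/\Theta\in[1,2)$. Let $\mathcal{D}$ consist of $0$, $1$, the functions
\begin{align*}
\psi_r&=\sin^2(rx)/r^2, &&0<r\leq1,\\
\chi_{n,m}&=\frac{\Theta}{\sin\theta}\Big(\frac x4\Big)^m\frac{\sin(nx+m\pi/2)}n, &&n\geq1,\ m\geq0,
\end{align*}
and their negatives, where $n,m$ are integers. The $\psi_r$ are uniformly bounded and Lipschitz in $r$. Since $|\chi_{n,m}|\leq2^{1-m}/n$, at most $4/\epsilon$ of the $\chi_{n,m}$ have supremum norm above $\epsilon$. So the cited theorem applies to $\mathcal{D}$.

It remains to show that $\bs{h}^i\in C\,\overline{\mathrm{conv}}\,\mathcal{D}$. If $i\Theta\leq1$, then $\bs{h}^i=(2/i)\sum_{k\leq i}(k/i)^2\psi_{k\Theta}$. Otherwise write $(2i+1)\Theta=n+r$, with $n$ an integer and $0\leq r<1$. Taylor expansion in $r$ turns the last fraction in \eqref{eq:vertex} into
\begin{align*}
\frac n{2i\Theta}\sum_{m\geq0}\frac{(4r)^m}{m!}\chi_{n,m},
\end{align*}
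and these coefficients sum to at most $3e^4/2$.
\end{proof}
\end{lemma}

We use this covering bound through an offset process, in the sense of \cite{liang}.

\begin{lemma}\label{thm:offset}
Let $\G$ be a subset of a band, $W=\sum_{l\in\G}s_l^2$, $\bs{a}^\circ\in\mathcal{A}$ and $A\geq1$. Let $\mathcal{U}$ be the set of vectors $\bs{u}=(a_l/a_l^\circ-1)_{l\in\G}$, $\bs{a}\in\mathcal{A}$, whose entries are at most $A$. Let the $\zeta_l$ be independent, centered and satisfy \eqref{eq:tail}. Let the $\phi_l$ be $A$-Lipschitz with $\phi_l(0)=0$. Then
\begin{align*}
\Delta=\sup_{\bs{u}\in\mathcal{U}}\sum_{l\in\G}\big(\zeta_l\phi_l(u_l)-s_l^2u_l^2\big)
\end{align*}
satisfies $\|\Delta\|_{L^q}\leq C_{A,q}W^{1/4}$ for every $q\geq1$.
\begin{proof}
We may take $q\geq4$, and we let constants depend on $A,q$. Since $\Delta$ is nonnegative and convex in $\bs{\zeta}$, subtracting an independent copy from $\bs{\zeta}$ can only increase $\E\Delta^q$. So we may assume that the $\zeta_l$ are symmetric, and we condition on their absolute values.

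Let $\G_m$ consist of the $l\in\G$ for which $m$ is the least nonnegative integer with $|\zeta_l|\leq2^ms_l$. Define $\Delta_m$, $W_m$ and $\|\bs{u}\|_m^2=\sum s_l^2u_l^2$ by summing over $\G_m$ only. Then $\Delta\leq\sum_m\Delta_m$.

Fix a nonempty $\G_m$. The process $P_{\bs{u}}=\sum_{\G_m}\zeta_l\phi_l(u_l)$ has sub-Gaussian increments with respect to $C2^m\|\cdot\|_m$. On the band, write $\bs{a}=t\bs{h}$ and $\bs{a}^\circ=t^\circ\bs{h}^\circ$. Membership in $\mathcal{U}$ forces $t/t^\circ\leq32(1+A)$. By Lemma~\ref{thm:band}, the logarithm of the $\epsilon$-covering number of $\mathcal{U}$ in $\|\cdot\|_m$ is therefore at most $C(\sqrt{W_m}/\epsilon)^{2/3}$. Dudley's entropy bound \cite[Section 2.2]{vaart} gives
\begin{align*}
\Big\|\sup_{\|\bs{u}\|_m\leq\delta}|P_{\bs{u}}|\Big\|_{L^{2q}}\leq C2^mW_m^{1/6}\delta^{2/3}.
\end{align*}
Put $\delta_0=W_m^{1/8}$ and $T=\sup_{\bs{u}}|P_{\bs{u}}|/\max(\delta_0,\|\bs{u}\|_m)$. Summing over the radii $2^j\delta_0$, $j\geq0$, gives $\|T\|_{L^{2q}}\leq C2^m\delta_0$. Since $\Delta_m\leq T\delta_0+T^2/4$, the conditional $L^q$ norm of $\Delta_m$ is at most $C4^mW_m^{1/4}$.

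Finally, \eqref{eq:tail} gives
\begin{align*}
\E W_m^{q/4}\leq W^{q/4-1}\,\E W_m\leq CW^{q/4}e^{-c2^m}.
\end{align*}
Summing the $L^q$ norms over $m$ finishes the proof.
\end{proof}
\end{lemma}

\section{Number of Steps}
\subsection{A Change of Variables}
We first show that the dimension of the optimal face appears in a Jacobian.

\begin{definition}
Let $\bs{\Pi}$ be the orthogonal projector onto the space of vectors $(\sqrt{\mu_l}\,x_l)_{l=1}^K$, where $\bs{x}$ is parallel to the smallest face containing $\hat{\bs{a}}$. For a set $\G$ of frequencies, let $\bs{\Pi}_\G$ be the corresponding principal submatrix, and let $\kappa_\G=\mathrm{tr}\,\bs{\Pi}_\G$.
\end{definition}
Over any partition of the frequencies, the $\kappa_\G$ sum to $\kappa-1$.

\begin{lemma}\label{thm:change}
Fix $\G$ and condition on $(U_l)_{l\notin\G}$. Let the $\tau_l$ be positive smooth functions on $(0,\infty)$. Let $\Phi$ be the map $U_l\mapsto\tau_l(\hat a_l)U_l$, $l\in\G$. If $\Phi$ maps an event $E$ injectively into an event $E'$, then
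\begin{align*}
\Pp(E')\geq\E\big[1_E\,|\det(\bs{I}-2\bs{\Gamma}\bs{\Pi}_\G)|\,e^{-D}\big].
\end{align*}
Here $\bs{\Gamma}$ is diagonal with entries $\hat a_l\tau_l'(\hat a_l)/\tau_l(\hat a_l)$, and, with $d_l=\tau_l(\hat a_l)-1$,
\begin{align}
D=\sum_{l\in\G}\big[2\eta_ld_l+X_ld_l^2+2(d_l-\log(1+d_l))\big].\label{eq:D}
\end{align}
\begin{proof}
The set of $\bs{\mu}$ with a given optimal face is semialgebraic, so its boundary is null. Hence the face is locally constant almost everywhere, and we discard the remaining points.

Let the columns of $\bs{G}$ be a basis of the directions of the face, and let $\bs{D}_\mu=\mathrm{diag}(\bs{\mu})$. Differentiating $\bs{G}^T\bs{D}_\mu\hat{\bs{a}}=\bs{0}$ gives
\begin{align*}
\frac{\partial\hat a_l}{\partial\mu_m}=-\big[\bs{G}(\bs{G}^T\bs{D}_\mu\bs{G})^{-1}\bs{G}^T\big]_{lm}\,\hat a_m.
\end{align*}
Equivalently,
\begin{align*}
\frac{\partial\log\hat a_l}{\partial\log\mu_m}=-\Pi_{lm}\frac{\hat a_m\sqrt{\mu_m}}{\hat a_l\sqrt{\mu_l}},
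\end{align*}
where both sides vanish if the face is a vertex.

The map $\Phi$ preserves phases and adds $2\log\tau_l(\hat a_l)$ to $\log X_l$. In the coordinates $\log X_l$, its derivative is thus diagonally similar to $\bs{I}-2\bs{\Gamma}\bs{\Pi}_\G$. Its Jacobian on $\mathbb{C}^\G$ is therefore $\det(\bs{I}-2\bs{\Gamma}\bs{\Pi}_\G)\prod_l(1+d_l)^2$.

Also, $\Phi$ sends $Z_l$ to $Z_l+d_lU_l$. This multiplies the Gaussian density by $\exp(-\sum_l[2(\eta_l+1)d_l+X_ld_l^2])$. The change of variables formula gives the claim.
\end{proof}
\end{lemma}

\begin{proposition}\label{thm:three}
Condition on $(U_l)_{l\notin\G}$ and fix $\bs{a}^\circ\in\mathcal{A}$. Let $D$ be given by \eqref{eq:D} with $d_l=a_l^\circ/\hat a_l-1$. Then
\begin{align*}
\E\big[3^{\kappa_\G}e^{-D}\big]\leq1.
\end{align*}
\begin{proof}
Take $\tau_l(x)=a_l^\circ/x$. The new weights on $\G$ are $\mu_l'=\mu_l(a_l^\circ/\hat a_l)^2$, so that $\mu_l\hat a_l=\mu_l'\hat a_l^3/(a_l^\circ)^2$. Thus \eqref{eq:opt} says that $\hat{\bs{a}}$ minimizes the strictly convex function
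\begin{align*}
\sum_{l\notin\G}\mu_la_l^2+\frac12\sum_{l\in\G}\frac{\mu_l'}{(a_l^\circ)^2}\,a_l^4
\end{align*}
over $\mathcal{A}$. So the image under $\Phi$ determines $\hat{\bs{a}}$, and $\Phi$ is injective.

Here $\bs{\Gamma}=-\bs{I}$. The eigenvalues of $\bs{\Pi}_\G$ lie in $[0,1]$, where $1+2x\geq3^x$. Hence $\det(\bs{I}+2\bs{\Pi}_\G)\geq3^{\kappa_\G}$, and Lemma~\ref{thm:change} applies.
\end{proof}
\end{proposition}

\subsection{Upper Bound}
To bound $D$, we choose $\bs{a}^\circ$ to be the optimum obtained when the weights on $\G$ are replaced by their means.

\begin{proposition}\label{thm:group}
Let $\G$ be a nonempty subset of a band, on which $g_l$ varies by a factor of at most $2$. Let $W=\sum_{l\in\G}s_l^2$. Then $\|\kappa_\G\|_{L^q}\leq C_qW^{1/4}$ for every $q\geq1$.
\begin{proof}
Condition on $(U_l)_{l\notin\G}$. Let $\bs{a}^\circ$ be the optimum for the weights $g_ls_l^2$ on $\G$ and $\mu_l$ elsewhere. Put $u_l=\hat a_l/a_l^\circ-1$. Add the optimality conditions \eqref{eq:opt} of $\hat{\bs{a}}$ and $\bs{a}^\circ$, each tested at the other point. Dropping the nonnegative terms $\mu_l(\hat a_l-a_l^\circ)^2$, $l\notin\G$, gives
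\begin{align}
\sum_{l\in\G}b_l\big(X_l(1+u_l)-s_l^2\big)u_l\leq0,\label{eq:vi}
\end{align}
where $b_l$ is proportional to $g_l(a_l^\circ)^2$. By Lemma~\ref{thm:band}, we can normalize so that $2^{-11}\leq b_l\leq1$. An equivalent form is
\begin{align}
\sum_{l\in\G}b_l\big[(X_l-s_l^2)(u_l+u_l^2)+s_l^2u_l^2\big]\leq0.\label{eq:vi2}
\end{align}

Let $E$ be the event $|\sum_\G X_l-W|\leq W/2$. By \eqref{eq:tail} and the Marcinkiewicz--Zygmund inequality, $\sum_\G X_l-W$ has $L^{2q}$ norm at most $C_q\sqrt W$. Hence
\begin{align}
\Pp(E^c)\leq C_qW^{-q}.\label{eq:conc}
\end{align}
Since $\kappa_\G\leq|\G|\leq W$, the event $E^c$ contributes at most $C_q$ to $\E\kappa_\G^q$.

We claim that $c\leq1+u_l\leq C$ on $E$. By Lemma~\ref{thm:band}, there is an $r>0$ with $r/32\leq1+u_l\leq32r$ throughout $\G$. If $r\geq64$, then $u_l\geq r/64$, and \eqref{eq:vi} gives $cr^2W\leq32rW$. If $r\leq1/64$, then $-1<u_l\leq-1/2$, and \eqref{eq:vi} gives $cW\leq64rW$. This proves the claim.

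Consequently, on $E$, the quantity $d_l=1/(1+u_l)-1$ is a $C$-Lipschitz function of $u_l$, and
\begin{align*}
D\leq\sum_{l\in\G}\big[2\eta_ld_l+(X_l-s_l^2)d_l^2+C_1s_l^2u_l^2\big].
\end{align*}
Subtract $C_2=2^{11}(C_1+2)$ times the left side of \eqref{eq:vi2} from the right side. With $\phi_l=d_l^2-C_2b_l(u_l+u_l^2)$, we obtain
\begin{align*}
D\leq\sum_{l\in\G}\big[2\eta_ld_l-s_l^2u_l^2\big]+\sum_{l\in\G}\big[(X_l-s_l^2)\phi_l-s_l^2u_l^2\big].
\end{align*}
Extend $d_l$ and $\phi_l$, as functions of $u_l$, from $[c-1,C-1]$ to Lipschitz functions on $\mathbb{R}$. Lemma~\ref{thm:offset} then applies to both sums, so $\|D_+1_E\|_{L^q}\leq C_qW^{1/4}$.

Finally, Proposition~\ref{thm:three} and Markov's inequality give $\Pp(\kappa_\G\log3-D>t)\leq e^{-t}$. As $W\geq1$, the result follows.
\end{proof}
\end{proposition}

\begin{theorem}\label{thm:upper}
For every noisy input, every $M\leq K$ and every $q\geq1$, the number of steps of the optimal window satisfies
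\begin{align*}
(\E\kappa^q)^{1/q}\leq C_q\,\Lambda^{3/4}\big(N+\mathcal{E}\log^3N\big)^{1/4}.
\end{align*}
\begin{proof}
Split each band into at most $\Lambda$ sets on which $g_l$ varies by a factor of at most $2$. Let $\mathcal{E}_j$ be the part of $\mathcal{E}$ in the $j$th band. Proposition~\ref{thm:group} and H\"older's inequality give
\begin{align*}
\|\kappa-1\|_{L^q}\leq C_q\Lambda^{3/4}\sum_j(2^j+\mathcal{E}_j)^{1/4}.
\end{align*}
We have $\sum_j2^{j/4}\leq CN^{1/4}$. As there are $O(\log N)$ bands, we also have $\sum_j\mathcal{E}_j^{1/4}\leq C\mathcal{E}^{1/4}\log^{3/4}N$.
\end{proof}
\end{theorem}

\begin{remark}
For $M=K$, the closed forms of \cite{gokcesu} apply only if the minimizer over the affine hull of $\mathcal{W}$ has nonnegative coefficients. These coefficients are rational functions of $\bs{\mu}$, and none vanishes identically, by Proposition~\ref{thm:any}. So, up to a null event, the closed forms require $\kappa=K$. If $\Lambda=O(\log N)$ and $\mathcal{E}\leq N^{4-\epsilon}$, the probability of this event decays faster than every power of $N$.
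\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $M=K$. There is an absolute $c>0$ such that each of the following classes contains an input with $\Pp\big(\kappa\geq c(\lambda N)^{1/4}\big)\geq1/2$:
\begin{enumerate}
\item[(a)] $\bs{f}=\bs{0}$ and $1/2\leq g_l\leq2$, where $\lambda=1$;
\item[(b)] white noise and $\mathcal{E}\leq\lambda N$, for any given $\lambda\in[2,N^3]$.
\end{enumerate}
\begin{proof}
Let $H=\lfloor c_0(\lambda N)^{1/4}\rfloor$, where $c_0$ is a small constant. Then $H<K$. We may assume $H\geq1$, since $\kappa\geq1$. Put
\begin{align*}
\bs{w}^\circ=\frac12\bs{v}_K+\frac1{2H}\sum_{i=1}^H\bs{v}_i,\qquad\bs{a}^\circ=\bs{a}(\bs{w}^\circ).
\end{align*}
By \eqref{eq:vertex}, $a^K_l\geq1$, so $1/2\leq a_l^\circ\leq2$. In case (a), take $g_l=1/a_l^\circ$. In case (b), take $g_l=1$ and $|F_l|^2=\lambda/a_l^\circ-1$. In both cases, $g_ls_l^2=\lambda/a_l^\circ$ and $\lambda/2\leq s_l^2\leq2\lambda$.

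By Proposition~\ref{thm:any}, $\bs{a}^\circ$ is optimal for the mean weights. Hence \eqref{eq:vi2} holds with $\G=\{1,\dots,K\}$, now with $1/16\leq b_l\leq1$ and $-1\leq u_l\leq3$. It implies
\begin{align*}
\sum_ls_l^2u_l^2\leq\sum_l\big[-32b_l(X_l-s_l^2)(u_l+u_l^2)-s_l^2u_l^2\big].
\end{align*}
By Lemma~\ref{thm:offset}, applied to each band, the expectation of the right side is at most $C(\lambda N)^{1/4}$. Using \eqref{eq:iso}, we obtain
\begin{align*}
\E\|\hat{\bs{w}}-\bs{w}^\circ\|^2\leq C(\lambda N)^{-3/4}.
\end{align*}

For $i\leq H$, we have $w_i^\circ-w_{i+1}^\circ\geq1/(4H^2)$. If $\kappa\leq H/2$, then $\hat w_i=\hat w_{i+1}$ for at least $H/2$ of these indices. This forces $\|\hat{\bs{w}}-\bs{w}^\circ\|^2\geq1/(128H^3)$. Hence $\Pp(\kappa\leq H/2)\leq Cc_0^3$, which is at most $1/2$ for small $c_0$.
\end{proof}
\end{theorem}

\section{Exact Computation}
Once the steps are known, the optimum solves a linear system of size $\kappa$. We locate them from an approximate solution and then verify the answer, as is done for discrete problems in \cite{beier}. For this we need the steps not to be too small, and the loss to grow quickly away from the optimum.

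\subsection{Size of the Steps}
\begin{lemma}\label{thm:margin}
Let $p_*$ be the smallest positive entry of $\hat{\bs{p}}$. For $0<\delta<1$, we have $\Pp(p_*\leq\delta)\leq C(N^4+\mathcal{E})\sqrt\delta$.
\begin{proof}
Let $\Xi=\sum_l(1+|Z_l|^2+X_l)$. Markov's inequality gives $\Pp(\Xi>\delta^{-1/2})\leq(3K+\mathcal{E})\sqrt\delta$. Fix $i$, and let $E$ be the event that $0<\hat p_i\leq\delta$ and $\Xi\leq\delta^{-1/2}$. For $0\leq t\leq t_0=cN^{-3}\sqrt\delta$, we use Lemma~\ref{thm:change} on all frequencies, with
\begin{align*}
\tau_l(x)^2=\frac x{(1-t)x+ta^i_l}.
\end{align*}

The new weights satisfy $\mu_l'a_l'=\mu_l\hat a_l$, where $\bs{a}'=(1-t)\hat{\bs{a}}+t\bs{a}^i$. On $E$, condition \eqref{eq:opt} holds with equality at $\bs{a}^i$. So $\bs{a}'$ is the optimum for $\bs{\mu}'$. Since $\bs{a}'$ determines $\hat{\bs{a}}$, the map $\Phi$ is injective on $E$. It sends $E$ into the event $\{t<\hat p_i\leq t+\delta\}$.

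By Lemma~\ref{thm:band}, $|d_l|\leq N^2t$ and $0\leq\Gamma_{ll}\leq N^2t$. So the determinant is at least $(1-2N^2t)^K$, and $D\leq CN^2t\,\Xi$. For small $c$, it follows that
\begin{align*}
\Pp(t<\hat p_i\leq t+\delta)\geq\Pp(E)/2.
\end{align*}
The choices $t=0,\delta,2\delta,\dots$ give at least $t_0/\delta$ disjoint events. Hence $\Pp(E)\leq2\delta/t_0$, and we sum over $i$.
\end{proof}
\end{lemma}

\subsection{Growth of the Loss}
From now on, we assume that, after rescaling the input,
\begin{align}
1\leq g_l\leq\rho\quad\text{for all }l,\qquad\mathcal{E}\leq\rho N,\label{eq:rho}
\end{align}
for a fixed $\rho$. The density of $Y_l$ is then at most $1/\pi$, so
\begin{align}
\Pp(\mu_l<x)\leq x.\label{eq:small}
\end{align}
We call an event \emph{negligible} if its probability is $O(N^{-C_0})$, where the absolute constant $C_0$ is fixed in the proof of Theorem~\ref{thm:time}. Constants may now depend on $\rho$ and on the parameter $\epsilon$ below. We may assume that $N$ is large and $M\geq2$.

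Let $\alpha$ be the largest number such that $\|\bs{x}*\bs{y}\|^2\geq\alpha\|\bs{x}\|^2$ for all $\bs{x}\in\mathcal{W}-\hat{\bs{w}}$. By the optimality of $\hat{\bs{w}}$,
\begin{align}
L(\bs{w})-L(\hat{\bs{w}})\geq\alpha\|\bs{w}-\hat{\bs{w}}\|^2\qquad(\bs{w}\in\mathcal{W}).\label{eq:growth}
\end{align}
Always $\alpha\geq2N\min_l\mu_l$, but this minimum can be of order $1/N$ even for white noise. The next two lemmas improve on this bound.

\begin{lemma}\label{thm:short}
If $M\leq N/\log^2N$, then $\alpha\geq N/4$ outside a negligible event.
\begin{proof}
Work on the subspace $\sum_{k=1}^Mx_k=0$. The rank one forms $(2\sum_kx_k\cos2k\theta_l)^2$ have norm at most $4M$ and sum to $N\|\bs{x}\|^2$. Keep those with $\mu_l\geq1/2$. They are kept independently, each with probability at least $1/2$, and their sum is at most $\|\bs{x}*\bs{y}\|^2$.

The matrix Chernoff bound \cite{tropp} concerns a sum of independent positive semidefinite matrices of dimension at most $M$ and norm at most $R$. If the mean of the sum is at least $m\bs{I}$, then the sum is at least $m\bs{I}/2$, except with probability $Me^{-m/(8R)}$. We take $m=N/2$ and $R=4M$.
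\end{proof}
\end{lemma}

For longer windows, we use the staircase structure. A \emph{plateau} is a maximal interval of $\{1,\dots,K\}$ on which $\hat{\bs{w}}$ is constant.

\begin{lemma}\label{thm:long}
Suppose also that $|F_l|^2\leq\rho$ for all $l$. Fix $0<\epsilon<1/2$, and put $\mu_*=\min_{1\leq l\leq N^\epsilon}\mu_l$. Outside a negligible event,
\begin{align*}
\alpha\geq\frac N{N^{2\epsilon}+1/\mu_*}.
\end{align*}
\begin{proof}
We index frequencies by $\mathbb{Z}_N=\{-K,\dots,K\}$, with $\mu_{-l}=\mu_l$. We write $\tilde x_l$ for the unitary Fourier transform of a sequence on $\mathbb{Z}_N$. Let $\mathcal{S}=\{l\neq0:\mu_l<N^{-\epsilon}\}$. For a large constant integer $r$, put
\begin{align*}
\delta=\frac\epsilon{16(r+1)},\qquad B=N^\delta,\qquad h=\lceil B^2\rceil.
\end{align*}
By \eqref{eq:small}, the probability that some $2h+1$ cyclically consecutive frequencies contain more than $r$ elements of $\mathcal{S}$ is at most $N((2h+1)N^{-\epsilon})^{r/2}$. We fix $r$ so that this event is negligible, and we exclude it. We also exclude the negligible event $\max_{l\neq0}\mu_l>C\log N$.

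\emph{Step 1: there is a plateau of length at least $N/B$.} Suppose not, and let $1\leq l\leq\sqrt B$. Average the sequence $\cos(2\pi ln/N)$ over each plateau on which $\hat{\bs{w}}$ is positive. Extend the result evenly, and set it to zero elsewhere. Then subtract a constant of size $O(1/B)$ on the support of $\hat{\bs{w}}$, so that the sum becomes zero.

The resulting sequence $\bs{x}$ is parallel to the optimal face of $\mathcal{W}$. Its squared distance from the cosine is at most $C(Nl^2/B^2+N/B)\leq CN/B$. Since $(\sqrt{\mu_j}\tilde x_j)_{j=1}^K$ lies in the range of $\bs{\Pi}$,
\begin{align*}
\Pi_{ll}\geq\frac{\mu_l\tilde x_l^2}{\sum_{j=1}^K\mu_j\tilde x_j^2}\geq\frac{\mu_l}{\mu_l+C(\log N)/B}.
\end{align*}
So $\Pi_{ll}\geq1/2$ whenever $\mu_l\geq1/2$. By \eqref{eq:small} and Hoeffding's inequality, outside a negligible event, this gives $\sum_{l\leq\sqrt B}\Pi_{ll}\geq\sqrt B/8$. However, Proposition~\ref{thm:group} bounds every $L^q$ norm of this sum by $C_qB^{1/8}$. Hence the absence of a long plateau is negligible.

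\emph{Step 2: a feasible direction cannot concentrate on the high frequencies in $\mathcal{S}$.} Let $\bs{x}$ be a positive multiple of $\bs{w}-\hat{\bs{w}}$, where $\bs{w}\in\mathcal{W}$, scaled so that $\sum_{n\in\mathbb{Z}_N}x_n^2=1$. It is monotone on the long plateau. On the middle half of that plateau, its absolute value and its total variation are therefore $O(\sqrt{B/N})$.

We isolate one frequency of $\mathcal{S}$ at a time, in the manner of Ingham-type inequalities \cite{komornik}. Let $m=\lceil3/\delta\rceil$. Let $\psi$ be the $m$-fold convolution of the uniform distribution on $b=\lfloor N/(8mB)\rfloor$ consecutive integers. Put $t=\lfloor N/(4h)\rfloor$. Position $\psi$ so that its translates by $0,t,\dots,rt$ are all supported in that middle half.

The maximum and the total variation of $\psi$ are $O(B/N)$. The transform $\Psi(j)=\sum_n\psi(n)\ee(jn/N)$ satisfies $\Psi(0)=1$, $|\Psi|\leq1$ and
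\begin{align*}
|\Psi(j)|\leq\Big(\frac N{2b|j|}\Big)^m\leq N^{-2}\qquad(h<|j|\leq K).
\end{align*}
For $l\in\mathcal{S}$, define
\begin{align*}
P(z)=\prod_{\substack{0<|j|\leq h\\l+j\in\mathcal{S}}}\frac{z-\ee(tj/N)}{1-\ee(tj/N)}=\sum_{k=0}^rP_kz^k.
\end{align*}
Each denominator has modulus at least $c/h$, so $\sum_k|P_k|\leq Ch^r$. Fourier inversion gives
\begin{multline*}
\sum_{j\in\mathbb{Z}_N}\tilde x_{l+j}\Psi(j)P(\ee(tj/N))\\
=\sqrt N\sum_{k=0}^rP_k\sum_nx_n\psi(n-kt)\,\ee(-ln/N).
\end{multline*}

Each sequence $x_n\psi(n-kt)$ has total variation $O((B/N)^{3/2})$. Summation by parts thus bounds the right side by $Ch^rB^{3/2}/|l|$ in modulus. On the left, the term $j=0$ equals $\tilde x_l$. The other terms with $|j|\leq h$ and $l+j\in\mathcal{S}$ vanish. The terms with $|j|>h$ total at most $Ch^rN^{-3/2}$. Therefore
\begin{align*}
|\tilde x_l|\leq Ch^r\Big(\frac{B^{3/2}}{|l|}+\sum_{|j|\leq h,\ l+j\notin\mathcal{S}}|\tilde x_{l+j}|\Big).
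\end{align*}

We square this and sum over $l\in\mathcal{S}$ with $|l|>N^\epsilon$. Since $B^3\leq h^2$ and $h^{2r+2}\leq CN^{\epsilon/4}$, the sum is at most $CN^{\epsilon/4}(N^{-\epsilon}+\sum_{l\notin\mathcal{S}}\tilde x_l^2)$. As $\sum_l\tilde x_l^2=1$ and $\tilde x_0=0$, for large $N$ we obtain
\begin{align*}
\frac12\leq\sum_{|l|\leq N^\epsilon}\tilde x_l^2+N^\epsilon\sum_{l\notin\mathcal{S}}\tilde x_l^2\leq\Big(\frac1{\mu_*}+N^{2\epsilon}\Big)\sum_{l\neq0}\mu_l\tilde x_l^2.
\end{align*}
Finally, $\|\bs{x}*\bs{y}\|^2=N\sum_{l\neq0}\mu_l\tilde x_l^2$, and $\|\bs{x}\|^2=1/2$ in $\mathbb{R}^M$.
\end{proof}
\end{lemma}

\subsection{Algorithm and Running Time}
We count exact arithmetic operations and comparisons, with the roots of unity given. In $O(N\log N)$ operations, we compute the $\mu_l$, the autocorrelation of $\bs{y}$, and its first and second order prefix sums. Each entry
\begin{align*}
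Q_{ij}=\langle\bs{y}-\bs{v}_i*\bs{y},\ \bs{y}-\bs{v}_j*\bs{y}\rangle
\end{align*}
then costs $O(1)$. A gradient of $L$, or a product $\bs{Qp}$, costs $O(M\log N)$ by fast convolution. Euclidean projection onto $\mathcal{W}$ costs $O(M)$: compute the nonincreasing isotonic regression \cite{best}, subtract the appropriate constant, and take the positive part.

On the affine hull of $\mathcal{W}$, the gradient of $L$ is $2\beta$-Lipschitz, where
\begin{align*}
\beta=\min\Big(2N\max_{1\leq l\leq K}\mu_l,\ 8M\sum_{l=1}^K\mu_l\Big).
\end{align*}
A \emph{trial} with parameters $(T,J)$ proceeds as follows.
\begin{enumerate}
\item Make $J$ runs of the accelerated projected gradient method \cite{beck}, each with $T$ iterations and step size $1/(2\beta)$. The first run starts at $\bs{v}_M$. Each later run starts at the output of the previous one, as in \cite{necoara}.
\item Let $\mathcal{I}$ be the set of $i$ for which the final output has $p_i>4M2^{-J}$. Abandon the trial if $\mathcal{I}$ is empty or $|\mathcal{I}|^3>TM$.
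\item Solve $\bs{Q}_{\mathcal{II}}\bs{z}=\bs{1}$. Set $\bs{p}=\bs{z}/(\bs{1}^T\bs{z})$ on $\mathcal{I}$, and zero elsewhere. Accept if $p_i\geq0$ and $(\bs{Qp})_i\geq\bs{p}^T\bs{Qp}$ for all $i$.
\end{enumerate}
The algorithm tries all pairs $(T,J)$ of powers of two, in increasing order of $TJ$, until one is accepted. It is deterministic, and it needs no knowledge of $\bs{f}$, $\bs{g}$ or $\rho$.

\begin{theorem}\label{thm:time}
Under \eqref{eq:rho}, the algorithm almost surely returns the exact optimal window. Its expected number of operations is
\begin{enumerate}
\item[(a)] $O_{\rho,\epsilon}(N^{1+\epsilon})$ for every $\epsilon>0$ and every $M\leq K$, if $|F_l|^2\leq\rho$ for all $l$;
\item[(b)] $O_\rho((N+M^{3/2})\log^3N)$ for every $M\leq N/\log^2N$, with no further condition on $\bs{f}$.
\end{enumerate}
\begin{proof}
Almost surely, $\bs{Q}$ is positive definite. The acceptance test is the optimality condition \eqref{eq:opt}, so an accepted output is exact.

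By \cite[Theorem 4.4]{beck}, a run started at $\bs{w}$ ends with excess loss at most $4\beta\|\bs{w}-\hat{\bs{w}}\|^2/T^2$. If $T\geq4\sqrt{\beta/\alpha}$, then by \eqref{eq:growth} each run at least halves the distance to $\hat{\bs{w}}$. Since $\mathcal{W}$ has diameter at most one, each $p_i$ in the second step is then within $4M2^{-J}$ of $\hat p_i$. So $\mathcal{I}$ is the set of steps, and the trial is accepted, whenever
\begin{align*}
T\geq T_*=4\sqrt{\beta/\alpha}+\frac{\kappa^3}M,\qquad J\geq J_*=\log_2\frac{16M}{p_*}.
\end{align*}
A trial costs $O(TJM\log N)$. Hence the total cost is
\begin{align}
O\big(N\log N+MT_*J_*\log(T_*J_*)\log N\big).\label{eq:cost}
\end{align}

We always have $T_*\leq4(\max_l\mu_l/\min_l\mu_l)^{1/2}+N^3$. By \eqref{eq:small}, the moments of $(\min_l\mu_l)^{-1/2}$ of order below $2$ are polynomially bounded in $N$. So is every fixed moment of $\max_l\mu_l$ and, by Lemma~\ref{thm:margin}, of $J_*$. H\"older's inequality therefore bounds the $L^{3/2}$ norm of \eqref{eq:cost} by $O(N^{C_0/3})$, for an absolute constant $C_0$. With this $C_0$, a negligible event contributes $O(1)$ to the expected cost.

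Outside a negligible event, Theorem~\ref{thm:upper} gives $\kappa^3\leq N$, and Lemma~\ref{thm:margin} gives $J_*=O(\log N)$. The argument for \eqref{eq:conc} gives $\sum_l\mu_l=O(N)$, and then \eqref{eq:small} gives $\log T_*=O(\log N)$. The cost is thus
\begin{align*}
O\big((N+M\sqrt{\beta/\alpha})\log^3N\big).
\end{align*}

In case (b), $\beta=O(MN)$, so Lemma~\ref{thm:short} gives $\beta/\alpha=O(M)$.

In case (a), $\beta=O(N\log N)$ outside a negligible event, so Lemma~\ref{thm:long} gives
\begin{align*}
\sqrt{\beta/\alpha}=O\big((N^\epsilon+\mu_*^{-1/2})\sqrt{\log N}\big).
\end{align*}
By \eqref{eq:small}, $\E\mu_*^{-1/2}\leq2N^{\epsilon/2}$. Since $\epsilon$ can be arbitrarily small, the claim follows.
\end{proof}
\end{theorem}

Two gaps remain. For a signal in white noise, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of $\log^{3/4}N$. For signals with tall spectral peaks, the bound on the number of steps holds at every window length, but we have proved almost linear running time only for $M\leq N^{2/3}$.

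\end{document}
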